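# Jeffreys Mixture for Markov Sources With Rare and Unseen Contexts

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how the Jeffreys mixture for a Markov model treats contexts that the data seldom or never visit. For every alphabet and order, we determine its regret on every individual sequence up to a bounded term. When some contexts are absent, we determine the regret up to $o(1)$ and find the limit of the posterior. The posterior is typically inconsistent for the stationary distribution: however long the data, it gives the unseen contexts a Beta distributed share of the stationary probability. We also show that the regret of the Jeffreys mixture varies from sequence to sequence by a multiple of $\log n$, and that no Bayes mixture has a smaller multiple. For binary first-order chains, its maximum regret exceeds the minimax value by $\log\pi+o(1)$, which is more than the excess of the Krichevsky–Trofimov code.**

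***Index Terms*—Bayes code, Jeffreys prior, Markov source, posterior inconsistency, regret, stochastic complexity.**

## I. Introduction

We study the Jeffreys mixture $m_J$ for Markov chains of order $k$ on $d+1$ symbols. The model has $\ell=(d+1)^k$ contexts and $D=d\ell$ parameters. Its minimax regret, attained by the normalized maximum likelihood (NML) code [6], is

$$\frac D2\log\frac n{2\pi}+\log C_J+o(1),\tag{1}$$

where $C_J$ normalizes the Jeffreys prior [1], [4]. Takeuchi, Kawabata, and Barron [1] attain (1) by adding a small Dirichlet component to that prior. They stress that the Jeffreys prior differs from a product of Dirichlet$(1/2)$ priors by the factor $\prod_s\mu_s^{d/2}$, where $\mu$ is the stationary distribution. In the interior of the model, they show that this factor changes the Krichevsky–Trofimov (KT) prediction [7] by order $1/n$.

The factor expresses a prior belief that no context is rare. What becomes of this belief when the data contradict it? The question arises whenever a file omits some letters or a source has a forbidden word. The answer is that the belief survives. The posterior explains the missing contexts by supposing that they form traps, which are hard to enter and equally hard to leave.

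For memoryless sources, Xie and Barron [2] showed that the regret of the Jeffreys mixture is within a constant of the minimax value on all sequences, with largest excess $(d/2)\log2+o(1)$. For Markov sources, Atteson [3] treats parameters away from the boundary. The analysis in [1] lets the maximum likelihood estimate approach the boundary slowly and covers the remaining sequences with the Dirichlet component. Its two-state bounds [1, Lemma 3] are shown to be tight when all four counts are large. The later theory for general smooth families [5] concerns interior estimates. To our knowledge, even the coefficient of $\log n$ in the regret of $m_J$ was not known on the boundary. We find that it can be far below $D/2$. This contrasts with analytic i.i.d. models, where the coefficient under the Jeffreys prior is at least half the dimension even at singular points [8, Ch. 7].

The closest probabilistic result is due to Tournier [9]. He showed that the moments of Green functions in a fixed Dirichlet environment are finite or infinite according to the weights leaving strongly connected edge sets. The same weights appear here, but we need two-sided estimates that are uniform in the Dirichlet parameters. We also use the tree exponents of Freidlin and Wentzell [10], O'Cinneide's perturbation bound [11], and the notion of max-balanced weights [12].

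In summary, we obtain 1) the regret of $m_J$ up to $O(1)$, and its predictions up to constant factors, on all sequences; 2) the constant term and the limit of the posterior when contexts are missing; 3) the best order to which any Bayes mixture can follow NML on all sequences; and 4) the exact asymptotic maximum regret of $m_J$ for two states.

## II. Preliminaries

Fix $d,k\ge1$, and let $\mathcal X=\{0,\dots,d\}$ and $L=\mathcal X^k$. We regard $E=L\times\mathcal X$ as the edge set of a strongly connected graph on $L$. The edge $e=(s,x)$ starts at $s(e)=s$ and ends at the last $k$ symbols of $sx$. Cycles are directed and simple, and loops count as cycles.

For a vector $\omega$ indexed by $E$, write $\omega_s=\sum_{s(e)=s}\omega_e$, $\omega(A)=\sum_{e\in A}\omega_e$, and $|\omega|=\omega(E)$. The entries with $s(e)=s$ form *row* $s$. Products and powers of vectors are entrywise. A *circulation* is a nonnegative vector whose inflow equals its outflow at every context.

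A chain is given by transition probabilities $\eta=(\eta_e)$. For positive $\eta$, its *stationary flow* $z_e=\mu_{s(e)}\eta_e$ is a circulation. All probabilities are conditional on an initial context $s_0$. Let $n_e$ be the number of times that $x^n$ uses $e$, and let $\hat p(x^n)=\max_\eta p(x^n|\eta)$. The regret of $q$ on $x^n$ is

$$r(q,x^n)=\log\frac{\hat p(x^n)}{q(x^n)}.$$

The Jeffreys prior is [1, Eq. (5)]

$$\rho_J(\eta)=\frac1{C_J}\prod_{s}\mu_s^{d/2}\prod_e\eta_e^{-1/2},$$

and $m_J(x^n)=\int p(x^n|\eta)\rho_J(\eta)d\eta$. Likewise, let $Q$ be a strongly connected subgraph with out-degrees $d_s+1$. A chain $\xi$ on $Q$ has a stationary distribution $\mu^Q$ and a stationary flow $z^Q$. The Jeffreys measure for these chains is

$$J_Q(d\xi)=\prod_s(\mu^Q_s)^{d_s/2}\prod_e\xi_e^{-1/2}\,d\xi ,$$

whose finite total mass we denote by $C_J(Q)$. If $Q$ is a cycle, $J_Q$ is a unit point mass.

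We write $f\asymp g$ when $f/g$ lies between two positive constants that do not depend on $n$ or the data. For integers $u\ge0$, define $\vartheta(u)$ by

$$\Gamma(u+\tfrac12)=\vartheta(u)\sqrt{2\pi}\,(u/\mathrm e)^u .$$

Then $\vartheta(0)=2^{-1/2}$, and $\vartheta$ increases to $1$. Indeed, $\log\vartheta(u+1)-\log\vartheta(u)=\log(u+\frac12)-\int_u^{u+1}\log t\,dt>0$.

Put $\alpha_e=n_e+1/2$. Let $\mathbb E_\alpha$ denote expectation when the rows of $\eta$ are independent Dirichlet vectors with parameters $\alpha$. Evaluating the Dirichlet integrals gives

$$\frac{m_J(x^n)}{\hat p(x^n)}=\frac1{C_J}\Big(\prod_sB_s\Big)\,\mathbb E_\alpha\prod_s\mu_s^{d/2},\tag{2}$$

where

$$B_s=(2\pi)^{d/2}\,\frac{\Gamma(n_s+\frac12)}{\Gamma(\alpha_s)}\,\frac{\prod_{s(e)=s}\vartheta(n_e)}{\vartheta(n_s)}\asymp(n_s+1)^{-d/2}.\tag{3}$$

## III. Results

### A. Regret on Every Sequence

Call $A\subseteq E$ *cyclic* if it is a union of cycles, possibly empty. Let $V(A)$ be its set of contexts, and let $\partial A=\{e\notin A:s(e)\in V(A)\}$. The chains on $A$ have $D(A)=|A|-|V(A)|$ parameters. Define the *gain*

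$$g(A)=\frac{D(A)}2-\sum_{e\in\partial A}n_e=\frac d2|V(A)|-\alpha(\partial A).\tag{4}$$

It is half the number of parameters of $A$, less the number of times the data leave $A$. Measure the rarity of a context by

$$b_s=\Big\lfloor\log_2\frac{n+1}{n_s+1}\Big\rfloor ,$$

and define

$$\Phi(x^n)=\sum_{A_1\supseteq A_2\supseteq\cdots}2^{\,g(A_1)+g(A_2)+\cdots}.\tag{5}$$

The sum runs over decreasing sequences of cyclic sets such that $b_s\ge i$ for all $s\in V(A_i)$. It has $O((\log n)^{|E|})$ terms. The term in which all sets are empty shows that $\Phi\ge1$.

***Theorem 1:*** Uniformly in $n\ge1$, $s_0$, and $x^n\in\mathcal X^n$,

$$r(m_J,x^n)=\frac D2\log n-\log\Phi(x^n)+O(1).$$

Section IV contains the proof. The idea is as follows. Suppose that the contexts of $A$ are rare, and halve every transition probability on $\partial A$. This roughly doubles $\mu$ on $V(A)$, which multiplies the Jeffreys factor by $2^{d|V(A)|/2}$. It costs a factor $2^{-\alpha(\partial A)}$ in Dirichlet probability, so the net effect is $2^{g(A)}$. A context $s$ can be doubled about $b_s$ times before it ceases to be rare.

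***Corollary 1:*** For every sequence,

$$d\log n-O(\log\log n)\le r(m_J,x^n)\le\frac D2\log n+O(1).$$

*Proof:* The upper bound follows from $\Phi\ge1$. For the lower bound, $V(A_i)=L$ is possible only for $i\le\log_2\ell$, and always $g(A_i)\le D(A_i)/2\le D/2$. So it suffices to show that $D(A)\le D-2d$ when $V(A)\ne L$. If at least two contexts are missing, this follows from $D(A)\le d|V(A)|$. If exactly one is missing, at least $d$ edges from $V(A)$ lead to it, so $D(A)\le d(\ell-1)-d$. ∎

### B. Prediction

Let $e$ be the edge used when $x$ follows $x^n$, and let $s=s(e)$. Since $\hat p(x^nx)/\hat p(x^n)\asymp(n_e+1)/(n_s+1)$, Theorem 1 yields the following.

***Corollary 2:*** For every sequence and every next symbol,

$$m_J(x|x^n)\asymp\frac{n_e+1}{n_s+1}\cdot\frac{\Phi(x^nx)}{\Phi(x^n)}.$$

*Example 1:* Let $k=1$, $d\ge3$, and $s_0=0$, and fix $j\ge0$. Suppose that the data consist of zeros except for $j+1$ isolated ones, the last of which is $x_n$. Every earlier 1 was followed by 0.

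For large $n$, the sets in (5) avoid the context 0. Among those containing the context 1, the complete graph on $\{1,\dots,d\}$ has the unique largest gain $\binom d2-j$. Among the others, the complete graph on $\{2,\dots,d\}$ has the unique largest gain $\binom{d-1}2$. Thus $\Phi$ has the order of $n$ raised to the larger gain. There is an extra factor $\log n$ when the two gains tie, which happens at $j=d-1$. Appending 0 increases $j$ by one in these gains, so

$$m_J(0|x^n)\asymp\begin{cases}1/n,&j\le d-3,\\ (\log n)/n,&j=d-2,\\ 1/\log n,&j=d-1,\\ 1,&j\ge d.\end{cases}$$

The Jeffreys rule is therefore asymptotically certain that the source will not return to 0 until it has been wrong $d$ times. The KT prediction is $(j+\frac12)/(j+\frac{d+1}2)$ for every $n$.

### C. Unseen Contexts

*Assumption 1:* In the infinite sequence $x_1x_2\dots$, each edge is either never used or has a positive limiting frequency.

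By the ergodic theorem, this holds almost surely for any stationary ergodic source, Markov or not, when $s_0$ also comes from the source. Write $z^*_e=\lim n_e/n$. Let $R$ be the set of contexts that occur, and let $U=L\setminus R$.

Split the graph induced on $U$ into strongly connected components. A component is *trivial* if it is one context without a loop, and then we put $D_Q=0$. For any other component $Q$, let $D_Q$ be the number of its internal edges minus the number of its contexts. Let $\mathcal Q_+$ be the set of components with $D_Q>0$. The remaining nontrivial components are single cycles, and we denote their number by $\nu$. Put

$$\lambda=\frac12\Big(D-\sum_{Q\in\mathcal Q_+}D_Q\Big)>0 .$$

***Theorem 2:*** Under Assumption 1, the following hold as $n\to\infty$.

1) There is a constant $c$, given in (14) and depending only on which edges are used, such that

$$r(m_J,x^n)=\lambda\log n-\nu\log\log n+c+o(1).$$

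2) Under the Jeffreys posterior, the stationary flow $z$ converges in law to

$$W_Rz^*+\sum_{Q\in\mathcal Q_+}W_Qz^Q .$$

Here $(W_R,(W_Q))$ is Dirichlet with parameters $(\lambda,(D_Q/2))$. Each $z^Q$ is the stationary flow of a chain drawn from $J_Q/C_J(Q)$. The weight vector and these chains are independent.

The proof is in Section V. If $\mathcal Q_+$ is nonempty, the stationary probability of the unseen contexts satisfies

$$\mu(U)\ \Longrightarrow\ \mathrm{Beta}(D/2-\lambda,\ \lambda).$$

The mean of this law is $1-2\lambda/D$, which is exactly the fraction of the minimax regret that the mixture saves on these data. The posterior of $z$ is consistent if and only if $\mathcal Q_+$ is empty. Otherwise the entropy rate, a continuous function of $z$, also has a nondegenerate limit law.

*Example 2:* Let $k=1$, and suppose that $j\ge2$ letters never occur. Then $\lambda=\binom{d+1}2-\binom j2$, and the posterior mean of $\mu(U)$ tends to $j(j-1)/(d(d+1))$. If a source uses 128 of the 256 byte values, the posterior concludes that about a quarter of its long-run output consists of the other 128.

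*Example 3:* Take a binary source whose only constraint is that 11 never occurs, and let $k=4$. The only nontrivial component is $\{0110,0111,1011,1101,1110,1111\}$, which has nine internal edges. Hence $\lambda=13/2$, and $\mu(U)$ tends to $\mathrm{Beta}(3/2,13/2)$.

*Remark 1:* Any forbidden word $v$ of length at most $k/2$ causes inconsistency. Every context in a string $vy_1vy_2\cdots$ with $y_i\in\mathcal X$ contains $v$. So $U$ carries exponentially many paths, which is impossible if $\mathcal Q_+$ is empty.

*Remark 2:* The modified prior of [1] does not have this defect. Under a product Dirichlet prior, the rows in $U$ keep their prior law and the probabilities of entering $U$ tend to zero, so $\mu(U)\to0$. The Dirichlet component used in [1] has parameter below $1/2$, so its regret is at most $(d|R|/2)\log n+O(1)$. Its weight is of order $n^{-b}$ with $b<1/2$. Since $\lambda\ge(d|R|+1)/2$ when $U\neq\emptyset$, its posterior weight tends to one.

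### D. Lower Bound for All Bayes Mixtures

The regret of NML is the same on all sequences. Thus

$$\Delta_n(q)=\max_{x^n}r(q,x^n)-\min_{x^n}r(q,x^n)$$

measures how far the code length of $q$ is from the stochastic complexity, sequence by sequence. For memoryless sources, $\Delta_n(m_J)$ is bounded [2].

***Theorem 3:*** Let $s_0=0^k$. For Bayes mixtures $m_n$ of the Markov model, with arbitrary priors that may depend on $n$,

$$\Delta_n(m_n)\ge(D/2-d-o(1))\log n .$$

Equality holds for $m_n=m_J$.

The coefficient is positive unless $d=k=1$. So the closeness of NML to a Bayes mixture in relative entropy [1] cannot be strengthened to closeness on all sequences.

*Proof:* Corollary 1 gives the upper bound for $m_J$. For the lower bound, we may assume $D>2d$. Let $U=L\setminus\{0^k\}$. The graph on $U$ has $D-2d$ parameters. It is strongly connected, because a passage from $x0^{k-1}$ to $0^{k-1}x'$ through $0^k$ can be replaced by a single edge.

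Let $S_j$ be the sum of $\hat p(y)$ over the strings $y$ of length $j$ that start from the context $0^{k-1}1$ and stay in $U$. The usual packing argument (cf. [13]) gives $S_j\ge c_1j^{D/2-d}$. In detail, choose order $(\sqrt j/M)^{D-2d}$ chains on $U$ in a compact interior set, at mutual distances at least $M/\sqrt j$. Under each of them, $n_e-\eta_en_{s(e)}$ has mean zero and variance at most $j$, and every $n_s$, $s\in U$, is of order $j$ with probability tending to one. For a large fixed $M$, each chain therefore gives probability at least $1/2$ to the strings whose estimate is strictly nearest to it. These sets of strings are disjoint, which proves the bound.

Let $\bar r$ and $\underline r$ be the maximum and minimum regret of $m_n$, where we may assume $\bar r<\infty$. Fix $\delta\in(0,1)$, and put $i_0=\lceil(1-\delta)n\rceil$. For strings $0^i1y$ of length $n$, with $y$ as above, we have $\hat p(0^i1y)\ge\hat p(y)/(\mathrm en)$. Summing over $i\ge i_0$ and $y$ gives

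$$m_n(0^{i_0})\ge c_\delta\,\mathrm e^{-\bar r}n^{D/2-d}.$$

Jensen's inequality gives $m_n(0^n)\ge m_n(0^{i_0})^{n/i_0}$. Since $\hat p(0^n)=1$, it follows that

$$(1-\delta)\underline r\le\bar r-(D/2-d)\log n-\log c_\delta .$$

Finally, $1=\sum m_n\le\mathrm e^{-\underline r}\sum\hat p$, so $\underline r$ is at most the minimax value (1). Hence $\liminf\Delta_n/\log n\ge D/2-d-\delta D/2$. Let $\delta\to0$. ∎

## IV. Proof of Theorem 1

By (2) and (3), the task is to evaluate $\mathbb E_\alpha\prod_s\mu_s^{d/2}$ uniformly in the counts. We first prepare three lemmas.

### A. Stationary Flows and Their Orders of Magnitude

We use two elementary facts.

(F1) A circulation $\beta$ is a nonnegative combination of at most $|E|$ cycles. Hence each edge $e$ with $\beta_e>0$ lies on a cycle along which $\beta_f\ge\beta_e/|E|$.

(F2) On a strongly connected graph, imbalances $\delta_s$ between inflow and outflow, with $\sum\delta_s=0$, can be cancelled by adding flow along paths. At most $\sum|\delta_s|$ is added to any edge.

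For positive edge weights $\omega$, let $z(\omega)$ be the stationary flow of the chain $\omega_e/\omega_{s(e)}$. Rescaling the rows of $\omega$ does not change $z(\omega)$. The following lemma is essentially the bound of [11].

***Lemma 1:*** Consider a strongly connected graph with at most $\ell$ vertices. If $\omega$ is a circulation, then $z(\omega)=\omega/|\omega|$. If $\omega$ and $\omega'$ agree entrywise within a factor $K$, then $z(\omega)$ and $z(\omega')$ agree within a factor $K^{2\ell}$.

*Proof:* The first claim is the stationarity equation. By the matrix tree formula for stationary probabilities [10, Ch. 6], [1, App. B],

$$z_e(\omega)\ \propto\ \omega_e\sum_{T\to s(e)}\ \prod_{f\in T}\omega_f ,\tag{6}$$

where $T\to s$ ranges over the spanning trees directed toward $s$. The right side is a polynomial of degree at most $\ell$ with nonnegative coefficients, which gives the second claim. ∎

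Call $t\in\mathbb Z^E$ *balanced* if every level set $A_i(t)=\{e:t_e\ge i\}$ is cyclic. Equivalently, each edge $e$ lies on a cycle along which $t_f\ge t_e$. Write $\bar t_s=\max_{s(e)=s}t_e$.

***Lemma 2:*** For each $w\in\mathbb Z^E$, there is $u\in\mathbb Z^L$, unique up to an additive constant, such that $t_e=u_{s(e)}-w_e$ is balanced. One choice is $u_s=-\min_{T\to s}w(T)$.

*Proof:* Take this $u$, and put $\omega=\theta^{-w}$ with $\theta\ge1$. The right side of (6) is a circulation whose entries are within factors of $\theta^{t_e}$ that are bounded independently of $\theta$. Applying (F1) with $\theta$ large shows that $t$ is balanced.

For balanced $t$ and $\emptyset\ne S\subsetneq L$, the maximum of $t$ on the edges leaving $S$ equals its maximum on the edges entering $S$. Add a nonconstant vector to $u$, and let $S$ be the set where that vector is largest. The first maximum increases strictly more than the second, so the result is not balanced. ∎

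Call a bounded positive function $\Psi$ on $(0,\infty)^E$ *$\kappa$-tame* if

$$|\log\Psi(\omega)-\log\Psi(\omega')|\le\kappa\sum_e|\log\omega_e-\log\omega'_e| .$$

Let $\mathbb N=\{0,1,\dots\}$.

***Lemma 3:*** Let $X_e$ be independent Gamma variables with shapes $\alpha_e\ge1/2$, and let $\Psi$ be $\kappa$-tame. Then

$$\mathbb E\,\Psi(X)\asymp\sum_{w\in\mathbb N^E}2^{-\alpha\cdot w}\,\Psi(\alpha2^{-w}),$$

with constants depending only on $\kappa$ and $|E|$.

*Proof:* Integrating or summing over one coordinate preserves tameness, so it suffices to treat one variable. For $\alpha\ge\kappa+1$, the mean of $\max(X/\alpha,\alpha/X)^\kappa$ is bounded uniformly in $\alpha$. Together with Jensen's inequality, this gives $\mathbb E\Psi(X)\asymp\Psi(\alpha)$. The sum lies between $\Psi(\alpha)$ and $2\Psi(\alpha)$.

For $1/2\le\alpha\le\kappa+1$, the interval $(\alpha2^{-w-1},\alpha2^{-w}]$ has probability $\asymp2^{-\alpha w}$, and $\Psi\asymp\Psi(\alpha2^{-w})$ on it. The event $X>\alpha$ contributes $O(\Psi(\alpha))$. ∎

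### B. The Main Estimate

We include a test function for use in Section V. Let $\mathcal T$ be the set of balanced $t$ with $\bar t_s\le b_s$ for all $s$. Define $\Lambda(t)$ by

$$\log_2\Lambda(t)=\frac d2\sum_s\bar t_s-\sum_e\alpha_e(\bar t_{s(e)}-t_e).$$

***Proposition 1:*** Let $\phi$ be a fixed tame function, homogeneous of degree zero. Uniformly in the data,

$$\mathbb E_\alpha\Big[\phi(z)\prod_s\mu_s^{d/2}\Big]\asymp\prod_s2^{-db_s/2}\sum_{t\in\mathcal T}\Lambda(t)\,\phi(\alpha2^t).\tag{7}$$

*Proof:* Normalizing the rows of $X$ gives the Dirichlet law. By Lemmas 1 and 3, the left side of (7) is comparable to $\sum_w2^{-\alpha\cdot w}\Psi_1(w)$, where $\Psi_1(w)$ is the value of $\phi(z)\prod_s z_s^{d/2}$ at $z=z(\alpha2^{-w})$. With $t=t(w)$ from Lemma 2, define also

$$\Psi_2(w)=\phi(\alpha2^t)\prod_s\Big(\frac{2^{\bar t_s-b_s}}{\max_{s'}2^{\bar t_{s'}-b_{s'}}}\Big)^{d/2}.$$

*Step 1 (frequent edges):* There is a constant $\kappa$ such that changing one $w_e$ by one changes $\Psi_1$ and $\Psi_2$ by a factor of at most $2^\kappa$. Let $F$ be the union of the cycles all of whose edges have $\alpha_e\ge\kappa+1$. For either function, restricting $\sum_w2^{-\alpha\cdot w}\Psi_i(w)$ to the $w$ that vanish on $F$ changes the sum by a factor of at most $2^{|E|}$.

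*Step 2 (comparison):* We show that $\Psi_1(w)\asymp\Psi_2(w)$ when $w\in\mathbb N^E$ vanishes on $F$. If $e\in F$ leads from $s$ to $s'$, then $u_s=t_e\le\bar t_{s'}\le u_{s'}$. Thus $u$ and $t$ are constant along every cycle in $F$.

We claim that each edge $e$ lies on a cycle along which

$$\alpha_f2^{t_f}\ge c_2\,\alpha_e2^{t_e}\tag{8}$$

for a constant $c_2>0$. Put $M=2|E|(k+\kappa+1)$. If $n_e<M$, any cycle through $e$ with $t_f\ge t_e$ will do. Suppose that $n_e\ge M$. Appending the $k$ symbols of $s_0$ to the data turns the counts into a circulation. By (F1), $e$ lies on a cycle along which

$$n_f\ge\frac{n_e}{|E|}-k\ge\frac{n_e}{2|E|}\ge\kappa+1 .$$

This cycle lies in $F$, so $t$ is constant on it and (8) holds.

Give the cycle chosen for $e$ the weight $\alpha_e2^{t_e}$, and add over $e$. By (8), the resulting circulation is comparable to $\alpha2^t$ entrywise. Since $\alpha2^t$ is a row rescaling of $\alpha2^{-w}$, Lemma 1 gives

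$$z(\alpha2^{-w})\asymp\alpha2^t/|\alpha2^t| .$$

The row sums satisfy $(\alpha2^t)_s\asymp\alpha_s2^{\bar t_s}\asymp n2^{\bar t_s-b_s}$. This is clear if all counts in row $s$ are below $M$. Otherwise its most frequent edge $e$ lies in $F$ and has $t_e=u_s=\bar t_s$. Hence $\Psi_1(w)\asymp\Psi_2(w)$.

*Step 3 (summation):* It remains to evaluate $\sum_{w\in\mathbb N^E}2^{-\alpha\cdot w}\Psi_2(w)$. Fix the constant in Lemma 2 by requiring $\max_s(\bar t_s-b_s)=0$. Then $w\mapsto(t,u-\bar t)$ is a bijection onto the pairs consisting of a balanced vector with this normalization and an element of $\mathbb N^L$. Moreover,

$$\alpha\cdot w=\sum_e\alpha_e(\bar t_{s(e)}-t_e)+\sum_s\alpha_s(u_s-\bar t_s).$$

As $\alpha_s\ge1$, the sum over $u-\bar t$ gives a factor between $1$ and $2^\ell$. This proves (7) with $t$ restricted to normalized vectors. Every element of $\mathcal T$ is uniquely $t-j$ with $t$ normalized and $j\in\mathbb N$, and $\Lambda(t-j)=2^{-jD/2}\Lambda(t)$. So the restriction can be dropped. ∎

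*Proof of Theorem 1:* Write $A_i=A_i(t)$, so that $V(A_i)=\{s:\bar t_s\ge i\}$. The difference $\bar t_{s(e)}-t_e$ counts the levels $i$ with $e\in\partial A_i$. By (4),

$$\log_2\Lambda(t)=\sum_{i\ge1}g(A_i)-\sum_{i\le0}\Big(\frac D2-g(A_i)\Big).\tag{9}$$

A term of the second sum is zero if $A_i=E$, and is at least $1/2$ otherwise. Fix $(A_i)_{i\ge1}$ and sum over the other levels. The resulting factor is at least $1$, by the choice $A_0=E$. It is at most $\sum_{j\ge0}(j+1)^{|E|}2^{-j/2}<\infty$. The sequences $(A_i)_{i\ge1}$ arising from $\mathcal T$ are exactly those in (5), so $\sum_{\mathcal T}\Lambda(t)\asymp\Phi(x^n)$.

Now apply (2), (3), and (7) with $\phi=1$. Since $(n_s+1)2^{b_s}\asymp n$, we obtain $m_J/\hat p\asymp n^{-D/2}\Phi$. ∎

## V. Proof of Theorem 2

In this section, constants may depend on the infinite sequence. The used edges form a strongly connected graph on $R$, because each is used infinitely often. Put $\eta_e^*=z_e^*/z^*_{s(e)}$ for $s(e)\in R$. Let $\partial R$ and $\partial Q$ denote the sets of edges that leave $R$ and $Q$.

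### A. Localization of the Posterior

We introduce coordinates on the rows of a nontrivial component $Q$. Let $a_s$ be the probability of leaving $Q$ in one step from $s$. The numbers $\xi_e=\eta_e/(1-a_{s(e)})$ on the internal edges define a chain on $Q$, with stationary distribution $\mu^Q$ and flow $z^Q$. Let $\underline z^Q$ be the least value of $z^Q_e$ on the internal edges. Define the exit rate and the exit distribution by

$$\epsilon_Q=\sum_{e\in\partial Q}\mu^Q_{s(e)}\eta_e,\qquad\theta_e=\frac{\mu^Q_{s(e)}\eta_e}{\epsilon_Q}\quad(e\in\partial Q).$$

For a trivial component, put $\mu^Q=\epsilon_Q=1$ and $\theta_e=\eta_e$. Let $\Omega(\delta)$ be the event that

(i) $|\eta_e-\eta^*_e|\le\delta$ whenever $s(e)\in R$, and

(ii) $\epsilon_Q\le\delta\,\underline z^Q$ for every nontrivial $Q$.

***Lemma 4:*** For each $\delta>0$, the posterior probability of $\Omega(\delta)$ tends to one.

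*Proof:* Under the Dirichlet law, (i) fails with exponentially small probability. By Proposition 1, the posterior has density $O(n^{D/2})$ with respect to that law. This settles (i).

For (ii), fix an internal edge $e$ of $Q$ and take $\phi(z)=\min\{1,z(\partial R)/z_e\}$. For large $n$, there is a constant integer $b$ with $b_s\le b$ on $R$, while $b_s=b^*:=\lfloor\log_2(n+1)\rfloor$ on $U$. The edges involved in $\phi$ are unused, so $\phi(\alpha2^t)=O(2^{-\max(t_e,0)})$ on $\mathcal T$.

Apply (7) and (9). The levels $i\le b$ contribute a bounded factor. This factor is at least one, by the choice $A_0=E$ and $A_1=\dots=A_{b+1}$. For $b<i\le b^*$, the set $A_i$ lies within $U$, and $g(A_i)=D(A_i)/2$ is additive over the components. Therefore the posterior mean of $\phi$ is $O(\mathbb E\,2^{-N})$, where $N$ is defined as follows. Draw a decreasing sequence of $b^*-b$ cyclic subsets of $Q$, with probability proportional to $2^{\sum D(A_i)/2}$, and let $N$ count the sets that contain $e$.

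If $Q$ is a cycle, then $N$ is uniform on $\{0,\dots,b^*-b\}$. If $D_Q>0$, then every proper cyclic subset $A$ has $D(A)\le D_Q-1$. This is clear for empty $A$, and otherwise strong connectivity supplies an internal edge in $\partial A$. So exactly $j$ of the sets are proper with probability at most $(j+1)^{|E|}2^{-j/2}$. In both cases $N\to\infty$ in probability. Thus $z(\partial R)/z_e\to0$ in posterior probability, for every internal edge $e$.

A cycle must pass through $R$ between leaving $Q$ and returning to it, so $z(\partial Q)\le z(\partial R)$ by (F1). By (F2), the restriction of $z$ to the internal edges of $Q$ is then within factors $1+o(1)$ of a circulation. Lemma 1 gives $z^Q_e\sim z_e/\mu(Q)$, and hence $\epsilon_Q\sim z(\partial Q)/\mu(Q)$. This proves (ii). ∎

Choose $\delta_n\to0$ with $\delta_n\ge1/\log n$. Take it to decrease so slowly that both the posterior probability of $\Omega_n=\Omega(\delta_n)$ and the Dirichlet probability of its condition (i) tend to one.

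### B. Evaluation of the Integral

Put $y_e=(n_{s(e)}/n)\eta_e$ for $e\in\partial R$. The components of $U$ form an acyclic graph, so we may define recursively

$$y_Q=\sum_{e\text{ entering }Q}y_e,\qquad y_e=y_Q\theta_e\quad(e\in\partial Q).\tag{10}$$

Then $0<y_Q\le y(\partial R)$, and $y_Q$ depends only on $\theta$ and the rows in $R$. Put

$$h_Q=y_Q/\epsilon_Q,\qquad Z=1+\sum_{Q\text{ nontrivial}}h_Q .$$

Define $\tilde z_e$ to be $(n_{s(e)}/n)\eta_e$ if $s(e)\in R$, to be $h_Qz_e^Q$ if $e$ is internal to $Q$, and to be $y_e$ if $e\in\partial Q$.

***Lemma 5:*** Uniformly on $\Omega_n$, we have $z_e=(1+o(1))\tilde z_e/Z$ for all $e$. Consequently,

$$\prod_s\mu_s^{d/2}=(1+o(1))\,Z^{-D/2}\prod_{s\in R}\Big(\frac{n_s}n\Big)^{d/2}\prod_Q\prod_{s\in Q}(h_Q\mu^Q_s)^{d/2}.\tag{11}$$

*Proof:* In a nontrivial component, $a_s\le\epsilon_Q/\mu^Q_s\le\delta_n$. Hence $\tilde z_e=(1+o(1))h_Q\mu^Q_s\eta_e$ for every edge starting at $s\in Q$, and this holds exactly in a trivial component. So $\tilde z$ is a row rescaling of $\eta$, up to factors $1+o(1)$.

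The total imbalance of $\tilde z$ is zero on each component and on $R$. At a context of a nontrivial $Q$, the imbalance is at most $y_Q\le\delta_nh_Q\underline z^Q$ in absolute value. At a context of $R$ it is $o(1)$, while $\tilde z$ is bounded below on the used edges. Apply (F2) within each nontrivial $Q$ and on the used edges of $R$. This shows that $\tilde z$ is within factors $1+o(1)$ of a circulation. Since $|\tilde z|=Z+o(1)$, Lemma 1 completes the proof. ∎

*Proof of Theorem 2:* In a nontrivial component $Q$, suppose that $s$ has $d_s+1$ internal edges, and hence $d-d_s$ exits. The measure $\prod\eta_e^{-1/2}d\eta$ on row $s$ equals

$$(1-a_s)^{(d_s-1)/2}\prod_{\rm internal}\xi_e^{-1/2}\,d\xi\ \prod_{\rm exits}\eta_e^{-1/2}d\eta_e ,$$

and the first factor is $1+o(1)$ on $\Omega_n$. Put $\gamma_Q=(d|Q|-D_Q)/2$, which equals $|\partial Q|/2$. In the new coordinates,

$$\prod_{e\in\partial Q}\eta_e^{-1/2}d\eta_e=\prod_{s\in Q}(\mu_s^Q)^{-(d-d_s)/2}\ \epsilon_Q^{\gamma_Q-1}d\epsilon_Q\ \Theta_Q(d\theta),$$

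where $\Theta_Q(d\theta)=\prod\theta_e^{-1/2}d\theta$ is a finite measure on the simplex over $\partial Q$. Multiply by the factor belonging to $Q$ in (11), and substitute $\epsilon_Q=y_Q/h_Q$. Up to a factor $1+o(1)$, the rows of $Q$ then contribute

$$y_Q^{\gamma_Q}\,\Theta_Q(d\theta)\,J_Q(d\xi)\,h_Q^{D_Q/2-1}dh_Q\qquad\text{on}\quad h_Q\ge\frac{y_Q}{\delta_n\underline z^Q}.\tag{12}$$

The range shown is exactly condition (ii), which already implies $a_s<1$. A trivial component contributes $y_Q^{\gamma_Q}\Theta_Q(d\theta)$ with $\gamma_Q=d/2$. All $\gamma_Q$ are positive, and $\sum_Q\gamma_Q=\lambda-d|R|/2$.

Let $\zeta$ be the number of unused edges that start in $R$. By (3),

$$\prod_{s\in R}B_s\Big(\frac{n_s}n\Big)^{d/2}\sim2^{-\zeta/2}\Big(\frac{2\pi}n\Big)^{d|R|/2}.$$

Let $f$ be a positive continuous function on the probability simplex over $E$. Combining the last display with (11) and (12), we obtain

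$$\frac1{\hat p(x^n)}\int_{\Omega_n}f(z)\,p(x^n|\eta)\rho_J(\eta)\,d\eta\ \sim\ \frac{(2\pi)^{d|R|/2}}{2^{\zeta/2}C_J}\,\frac{(\log n)^\nu}{n^\lambda}\ \mathbb E_\alpha\!\iint I_n\prod_Q(ny_Q)^{\gamma_Q}\,d\Theta\,dJ .\tag{13}$$

Here $\Theta$ and $J$ are the products of the $\Theta_Q$ and the $J_Q$, the expectation is over the rows in $R$, and

$$I_n=\frac{1_{\rm(i)}}{(\log n)^\nu}\int f\Big(\frac{\tilde z}{|\tilde z|}\Big)Z^{-D/2}\prod_{Q\text{ nontrivial}}h_Q^{D_Q/2-1}dh_Q ,$$

with the ranges in (12).

We first bound $I_n$. When $\nu>0$, use

$$Z^{-D/2}\le\Big(1+\sum_{\mathcal Q_+}h_Q\Big)^{-(D-\lambda)/2}\prod_{Q\text{ cycle}}(1+h_Q)^{-\lambda/(2\nu)},$$

and omit the last product when $\nu=0$. The integral over the variables in $\mathcal Q_+$ is finite, because $(D-\lambda)/2-\sum D_Q/2=\lambda/2>0$. For a cycle, $h_Q\ge y_Q$, so its integral is $O(1+|\log y_Q|)$. Hence

$$I_n=O\Big(\prod_{Q\text{ cycle}}(1+|\log ny_Q|)\Big).$$

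Since $\gamma_Q>0$, the integrand in (13) is bounded by a fixed polynomial in $ny(\partial R)$. The variables $ny_e=n_{s(e)}\eta_e$, $e\in\partial R$, have bounded moments of all orders. So the integrand is uniformly integrable.

By the Gamma representation, we may realize the rows in $R$ so that these $ny_e$ converge in probability to independent Gamma$(1/2)$ variables. Let $Y_Q>0$ be the result of the recursion (10) started from these limits. Then $ny_Q\to Y_Q$.

For $Q\in\mathcal Q_+$, the lower limit in (12) tends to zero. For a cycle, substitute $h_Q=n^{-v}$, so that $dh_Q/(h_Q\log n)$ becomes $dv$. The upper limit of $v$ tends to $1$. The range $v<0$ contributes $o(1)$ by the bound on $Z^{-D/2}$, and $h_Q\to0$ for $v>0$. By dominated convergence, $I_n$ tends in probability to

$$\int f\Big(\frac{z^*+\sum h_Qz^Q}{1+\sum h_Q}\Big)\Big(1+\sum h_Q\Big)^{-D/2}\prod h_Q^{D_Q/2-1}dh_Q ,$$

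where the sums and the product now run over $\mathcal Q_+$ and each $h_Q$ ranges over $(0,\infty)$. The substitution $W_Q=h_Q/(1+\sum h_{Q'})$ turns the measure in this integral into $\Gamma(\lambda)\prod\Gamma(D_Q/2)/\Gamma(D/2)$ times the Dirichlet law of the theorem.

Taking $f=1$ and using Lemma 4 proves part 1), with

$$\mathrm e^{-c}=\frac{(2\pi)^{d|R|/2}\,\Gamma(\lambda)}{2^{\zeta/2}\,C_J\,\Gamma(D/2)}\ \prod_{Q\in\mathcal Q_+}\Big[\Gamma\Big(\frac{D_Q}2\Big)C_J(Q)\Big]\ \mathbb E\!\int\prod_QY_Q^{\gamma_Q}\,d\Theta .\tag{14}$$

The last factor is finite and positive, and it does not involve $z^*$. Dividing (13) by its value at $f=1$ proves part 2). ∎

## VI. The Worst Sequence in the Two-State Case

Let $d=k=1$. Write $a$ and $b$ for the probabilities of the transitions $1\to0$ and $0\to1$. By [1, App. D], $C_J=4G$, where $G=0.9159\ldots$ is Catalan's constant, and

$$\rho_J(a,b)=\frac1{4G\,(a+b)\sqrt{(1-a)(1-b)}} .$$

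***Theorem 4:*** For either initial state,

$$\max_{x^n}r(m_J,x^n)=\log(2Gn)+o(1),$$

which exceeds (1) by $\log\pi+o(1)$. This value is attained by the sequence that leaves the initial state at once and never returns. The maximum regret of the product of KT codes is $\log(\pi n/2)+o(1)$.

Since $2G>1.83$ and $\pi/2<1.58$, the unmodified Jeffreys mixture is worse than the KT code in the worst case.

*Proof:* Let $i,u,j,v$ count the transitions $10,11,01,00$, respectively. By symmetry, assume $i\in\{j,j+1\}$. Put $P=4Gn\,m_J/\hat p$. We must show that the minimum of $P$ tends to $2$. Jensen's inequality for $1/(a+b)$ gives the lower bound of [1, Lemma 3],

$$4G\,m_J\ge\frac{B(i+1,u+\frac12)\,B(j+1,v+\frac12)}{(i+1)/(n_1+\frac32)+(j+1)/(n_0+\frac32)},\tag{15}$$

where $B$ is the Beta function.

*Case 1 ($j\ge1$):* We have

$$\frac{B(i+1,u+\frac12)}{i^iu^u/n_1^{n_1}}=\frac{i!\,\mathrm e^i}{i^i}\,\frac{\vartheta(u)}{(n_1+\frac12)\vartheta(n_1)}\ge\frac{\sqrt{2\pi i}\,\vartheta(u)}{n_1+\frac32},$$

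and similarly for the other row. So (15) yields

$$P\ge\frac n{n+3}\cdot\frac{2\pi\sqrt{ij}}{i+1}\,\vartheta(u)\vartheta(v).$$

For $j\ge3$, the bound $\vartheta(u)\vartheta(v)\ge1/2$ gives $P\ge\pi\sqrt{12}/5-o(1)$. For $j\in\{1,2\}$, we have $\max(u,v)\to\infty$. Then $\vartheta(u)\vartheta(v)\ge2^{-1/2}-o(1)$, and $P\ge2\pi/3-o(1)$. Both constants exceed $2$.

*Case 2 ($i=j=0$):* The sequence is constant, $\hat p=1$, and (15) gives $P\ge3-o(1)$.

*Case 3 ($i=1$, $j=0$):* Put $u'=u+\frac12$ and $v'=v+\frac12$, so that $u'+v'=n$. Then

$$P=\frac{(u+1)^{u+1}}{u^u\,u'}\cdot\frac n{v'}\ \mathbb E\frac a{a+b},$$

where $a=1-\mathrm e^{-X/u'}$ and $b=1-\mathrm e^{-Y/v'}$, with $X,Y$ independent standard exponential variables. Passing to subsequences, we may assume that $u$ is fixed or tends to infinity.

If $u$ is fixed, then $b\to0$, and $P$ tends to the first factor. This factor equals $2$ for $u=0$, which is the sequence named in the theorem. For $u\ge1$, it exceeds $(1+1/u)^u\ge2$.

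If $u\to\infty$, the first factor tends to $\mathrm e$. The variable $T=X/(X+Y)$ is uniform and independent of $X+Y$. On the event $X+Y\le\sqrt u$, we have $a\ge(1-o(1))X/u'$, and always $b\le Y/v'$. By the Cauchy–Schwarz inequality,

$$\mathbb E\frac a{a+b}\ge(1-o(1))\,\mathbb E\frac{Tv'}{Tv'+(1-T)u'}\ge(1-o(1))\frac{v'/4}{v'/3+u'/6}\ge(1-o(1))\frac{3v'}{4n}.$$

Thus $P\ge3\mathrm e/4-o(1)$, and $3\mathrm e/4>2$. This proves the claim for $m_J$.

The regret of the KT code is $\sum_s\log(\pi/B_s)$. Since $\vartheta(1)^2>\vartheta(0)$, the last fraction in (3) is at least $\vartheta(0)$, with equality when one count in the row is zero. Hence

$$\frac\pi{B_s}\le\frac{\sqrt\pi\,\Gamma(n_s+1)}{\Gamma(n_s+\frac12)}\le\sqrt{\pi(n_s+\tfrac12)} .$$

The product over the two states is at most $\pi(n+1)/2$, with asymptotic equality for the alternating sequence. ∎

## VII. Concluding Remark

The behavior of the Jeffreys mixture near the boundary of a Markov model is governed by the number of parameters of each cyclic set of rare contexts. This number determines how much regret the mixture saves, how much stationary probability it assigns to the set, and how many observed exits are needed to cancel the gain of the set. Our estimates are for fixed $d$ and $k$. Beyond the two-state case, we have shown that the excess of the maximum regret over (1) is bounded, but we have not determined its value.
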